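# Repeated and Reversed Decisions of a Spiking NOD Controller in Weak Feedback with a Stable Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above its critical basal sensitivity, Spiking Nonlinear Opinion Dynamics (S-NOD) breaks deadlock by spiking toward one of two options. We ask whether it keeps or reverses that choice when its spikes act back on its input through a stable linear plant. We answer this for the noise-free model in its relaxation regime, with small loop gain and small recovery rate $\varepsilon$. Suppose the slowest mode of the plant is a simple real pole, slower than an explicit rate set by the controller. Then the answer changes each time the feedback moves this pole a further distance $\varepsilon$ to the right. A fixed interval of gains thus splits into order $1/\varepsilon$ bands, whose edges we locate by a closed formula with exponentially small error. Inside a band, almost every solution that starts with a recovered controller converges either to one of two limit cycles that repeat a single decision, or to one limit cycle that reverses the decision at every spike. Near each edge there is a pair of homoclinic orbits. If instead all plant modes are faster than the explicit rate, the first decision is never reversed.

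## I. Introduction

A decision-maker that acts on its surroundings changes the evidence on which its next decision is based. Whether it then persists or changes its mind is a property of the whole feedback loop.

Nonlinear Opinion Dynamics (NOD) [1] models a decision as a pitchfork bifurcation. Spiking NOD (S-NOD) [2] adds a slow recovery variable, which turns each decision into a spike whose sign names the chosen option. Belaustegui, Franci and Leonard [3] analyzed S-NOD under constant input. They showed that positive and negative spiking coexist when the input is zero and the basal sensitivity is just above its critical value. They also proposed S-NOD as a control block, and argued informally that an embodied agent reinforces its first choice through its effect on the input. Feedback loops have been analyzed for non-spiking NOD [4] and for integrate-and-fire controllers of linear plants [5]. We know of no result on the sequence of decisions that S-NOD makes in closed loop. One might expect it to repeat its choice under positive feedback and to alternate under negative feedback. We show that the second expectation fails on about half of a small interval of gains.

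The closest mathematical results concern slow passage along an invariant axis. Kristiansen and Pedersen [6] proved that, at a cusped node with a fixed non-integer eigenvalue ratio, the number of half-turns about the axis is the integer part of that ratio. They observed that the direction of the next large excursion can alternate, and Vo and Wang [7] tied this direction to the parity of the number of twists. Kaklamanos et al. [8] computed the exit point after two real eigenvalues cross. Sensitivity to integer values of such a ratio goes back to Ackerberg–O'Malley resonance [9]. Fowler and McGuinness [10] used formal asymptotics to study pulses separated by quiet phases in the Lorenz equations. Our question requires an exact count for an index of order $1/\varepsilon$, in any dimension, together with control of the global return.

Here, we answer the question for small loop gain $g$ and small recovery rate $\varepsilon$, in the relaxation regime of S-NOD and without noise. Let $P$ be the transfer function of the plant and $\delta$ the growth rate of the neutral opinion. Suppose the slowest plant mode is a simple real pole $-\gamma$ with residue one, and that $\gamma$ is below an explicit threshold. Then the loop switches between repetition and reversal exponentially close to each of the gains

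$$g_0=0,\qquad g_j=\frac{\delta+\gamma-j\varepsilon}{P(j\varepsilon-\gamma)}\quad(j=1,2,\dots)$$

that lie in a small interval independent of $\varepsilon$. Section II introduces the closed loop. Section III describes one spike and shows that plants faster than the threshold cause no reversal. Section IV computes the sign of the next spike for slower plants. Section V determines the attracting limit cycles and finds homoclinic orbits at the band edges.

## II. S-NOD in Closed Loop

We study

$$\begin{aligned}
\dot z&=-dz+\tanh\big((kz^2+\mu_0-s)az+b\big),\\
\dot s&=\varepsilon(-s+k_sz^4),\\
\dot x&=Ax+Bz,\qquad b=-g\,Cx .
\end{aligned}\tag{1}$$

The first two equations are S-NOD, with opinion $z$, recovery variable $s$, input $b$ and positive parameters $a,d,k,k_s,\mu_0,\varepsilon$. The third is a real single-input single-output plant of any order, with $P(p)=C(pI-A)^{-1}B$. We write $X=(z,x)$. The system has the symmetry $\mathcal I:(X,s)\mapsto(-X,s)$.

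Put $\sigma=as$, $\kappa=ak_s$, $\delta=a\mu_0-d$, and

$$f(z,\sigma)=-dz+\tanh\big((akz^2+a\mu_0-\sigma)z\big),\qquad \phi=f/z .$$

Both $\phi$ and $f_z$ equal $\delta-\sigma+O(z^2)$. By the mean value theorem, solutions of (1) satisfy

$$\dot z=\phi(z,\sigma)z-g\psi(t)Cx,\qquad \dot\sigma=\varepsilon(\kappa z^4-\sigma),\qquad 0<\psi\le1. \tag{2}$$

For $|z|<1/d$, the function $\phi$ has the sign of $\Phi(z)-\sigma$, where

$$\Phi(z)=a\mu_0+akz^2-\frac{\operatorname{artanh}(dz)}{z},\qquad\Phi(0)=\delta .$$

As a function of $z^2$, $\Phi$ is strictly concave and tends to $-\infty$ as $|z|\to1/d$. If $k>d^3/(3a)$, it therefore has a unique maximizer $z_f$ in $(0,1/d)$, and $\sigma_f:=\Phi(z_f)>\delta$. We always assume

**(H1)** $\ \mu_0>d/a$, $\ k>d^3/(3a)$ and $\ \kappa z_f^4>\sigma_f$.

We consider two classes of plants.

**(H2)** *Slow plant.* The matrix $A$ has an algebraically simple eigenvalue $-\gamma$ with $0<\gamma<\sigma_f-\delta$, and all its other eigenvalues have real part less than $-\gamma$. The residue of $P$ at $-\gamma$ is $1$.

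**(H2′)** *Fast plant.* For some $\gamma>\sigma_f-\delta$, all eigenvalues of $A$ have real part less than $-\gamma$.

*Remark II.1:* The first two conditions in (H1) give the deadlock-breaking regime of [3]. The third says that $\sigma$ is still increasing at the fold $(z_f,\sigma_f)$, so that spikes end. The threshold $\sigma_f-\delta$ is the rate at which $z$ decays just after a spike. For the values $a=d=1$, $k=2.3$, $k_s=16$, $\mu_0=1.05$ used in [3], we have $z_f\approx0.90$ and $\sigma_f\approx1.28$. So (H1) holds, and the threshold is about $1.23$. In (H2), any nonzero residue can be absorbed into $g$, and $g>0$ then means negative feedback through the slowest mode.

For both classes we choose plant coordinates with $x^\top Ax\le-\gamma|x|^2$. Fix any $R>|B|/(d\gamma)$. We work in the forward invariant set

$$\Omega=\{|z|\le1/d,\ 0\le\sigma\le\kappa/d^4,\ |x|\le R\}$$

and use its subsets

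$$\Omega_0=\{|z|\le z_f,\ \sigma\le\delta/2\},\qquad \Sigma^\pm=\{z=\pm z_f,\ \sigma\le\delta\}.$$

States in $\Omega_0$ are called *recovered*. A *spike* begins when $|z|$ reaches $z_f$ and ends when $|z|$ next falls to $z_f/2$. Its sign is the sign of $z$.

For small $g$ the flow crosses $\Sigma^\pm$ transversally, and the origin is a hyperbolic saddle with a single unstable eigenvalue, close to $\delta$. Its stable manifold $W^s$ has measure zero.

*Conventions.* The letters $K$ and $c$ denote positive constants that do not depend on $g$, $\varepsilon$, the solution, or an auxiliary parameter $\eta$. They may change from line to line. Every statement is meant for $\eta>0$ sufficiently small, all $|g|\le\eta^2$, and all $0<\varepsilon\le\varepsilon_0(\eta)$, where $\varepsilon_0(\eta)\le\eta^2$. The letter $\omega$ denotes positive quantities that depend only on $\eta$ and tend to zero with it. We write

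$$u\lesssim v\quad\text{for}\quad u\le e^{\omega/\varepsilon}v .$$

This notation absorbs factors such as $K$, $1/\eta$, $\varepsilon^{-K}$ and $e^{K\eta/\varepsilon}$. A prime on a norm denotes its right time derivative.

Let $\|X\|^2=z^2+\eta^2|x|^2$, and define the cone $\mathcal C_\theta=\{z>0,\ z\ge\theta|x|\}$.

**Lemma II.2.** *Let $\dot z=l(t)z-g\psi(t)Cx+u(t)$ and $\dot x=Ax+Bz$, with $|\psi|\le1$.*

*(a) $\|X\|'\le(\max\{l,-\gamma\}+K\eta)\|X\|+|u|$.*

*(b) Let $\theta\in\{\eta,2\eta\}$. In $\mathcal C_\theta$ we have $|\dot z-lz-u|\le K\eta z$. If $u\ge0$, and $l\ge-\gamma+c$ whenever $z=\theta|x|$, then $X$ cannot leave $\mathcal C_\theta$.*

*(c) If $|z|\le\eta|x|$, then $|x|'\le-\gamma|x|/2$.*

*Proof:* The mixed terms in the derivative of $\|X\|^2$ are at most $K\eta^2|z||x|\le K\eta\|X\|^2$, which gives (a). In $\mathcal C_\theta$ we have $|g\psi Cx|\le K\eta z$. This gives the inequality in (b) and, when $u\ge0$, keeps $z$ positive. Finally, $|x|'\le-\gamma|x|+|B||z|$. This gives (c), and shows that $\theta|x|'\le(-\gamma+K\eta)z<\dot z$ on the boundary of the cone. ∎

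## III. A Single Spike at Small Loop Gain

We first describe how a spike starts and ends, for either class of plants. These results lead directly to Thm. III.3 on fast plants.

**Proposition III.1.** *Fix $\sigma^\sharp\in[\delta/2,\delta)$ and consider a solution that starts with $|z|\le z_f$ and $\sigma\le\sigma^\sharp$.*

*(a) If $\pm X\in\mathcal C_\eta$, the solution reaches $\Sigma^\pm$. Until then $\pm X\in\mathcal C_\eta$ and $\dot z/z\ge\phi-K\eta\ge c$.*

*(b) Otherwise it either reaches a state as in (a) without spiking, or converges to the origin without spiking.*

*Proof:* Take $\sigma'\in(\sigma^\sharp,\delta)$. Since $\Phi\ge\delta$ on $[0,z_f]$, the function $\phi$ has a positive minimum on $[0,z_f]\times[0,\sigma']$. As long as $(|z|,\sigma)$ lies in this rectangle, Lemma II.2(b) gives invariance of the cone and the bound on $\dot z/z$. Exponential growth gives $\int z^4dt\le K$, so $\sigma\le\sigma^\sharp+K\varepsilon<\sigma'$. The rectangle is therefore left through $|z|=z_f$, which proves (a).

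Outside the two cones we have $|z|\le\eta|x|\le\eta R$. Hence $\kappa z^4<\sigma^\sharp$, and the bound $\sigma\le\sigma^\sharp$ persists. If neither cone is ever entered, then $X\to0$ by Lemma II.2(c), and so $\sigma\to0$. ∎

Put $\Lambda=\max\{f_z,-\gamma\}$. This function will bound the growth of areas in Section V.

**Proposition III.2.** *Fix $r\in(0,z_f/4)$. A solution that starts on $\Sigma^+$ at time $0$ first reaches $z=r$ at a time $T\in[c/\varepsilon,K/\varepsilon]$. It does so transversally, after exactly one spike. Moreover, $\sigma\le\sigma_f+\omega$ on $[0,T]$, $\sigma(T)\ge\sigma_f-\omega$, and*

$$\int_0^T\Lambda\,dt\le-c/\varepsilon. \tag{3}$$

*Proof:* Recall that $|b|\le K\eta^2$. For any fixed $\vartheta>0$, the velocity $\dot z$ is negative and bounded away from zero on $\{z\ge r,\ \sigma\ge\sigma_f+\vartheta\}$. Each visit to this set thus has bounded length, so $\sigma\le\sigma_f+2\vartheta$ before time $T$. Since $\vartheta$ is arbitrary, $\sigma\le\sigma_f+\omega$.

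Choose $z_\flat\in(z_f/2,z_f)$ with $\kappa z_\flat^4>\sigma_f$. While $z\ge z_\flat$ we have $\dot\sigma\ge c\varepsilon$. So $z$ first reaches $z_\flat$ at a time $T'\le K/\varepsilon$, and $\sigma$ increases on $[0,T']$. If $z(t)<z_f$ for some $t\le T'$, then at an earlier time $z=z_f$ and $\dot z\le0$, which means $(\sigma_f-\sigma)z_f+b\le0$. Therefore

$$t\le T',\ z(t)<z_f\quad\Longrightarrow\quad\sigma(t)\ge\sigma_f-K\eta^2. \tag{4}$$

In particular $T'\ge c/\varepsilon$, because $\sigma(0)\le\delta$. For $r\le z\le z_\flat$ and $\sigma\ge(\Phi(z_\flat)+\sigma_f)/2$ we have $\dot z\le-c$. So after $T'$ the opinion decreases to $r$ in bounded time, while $\sigma$ changes by $O(\varepsilon)$. This proves everything except (3).

Let $\mathcal S$ be the compact set of pairs $(z,\sigma)\in[z_\flat,1/d]\times[0,\kappa/d^4]$ with $z\ge z_f$ or $\sigma\ge\sigma_f$. By (4), the solution is within $K\eta^2$ of $\mathcal S$ on $[0,T']$. The zeros of $f$ in $\mathcal S$ satisfy $\sigma=\Phi(z)$ and $z\ge z_f$. At these zeros $f_z=-f_\sigma\Phi'(z)\le0$, with equality only at the fold. Hence they satisfy $\Lambda+H(\sigma)\le0$, where $H$ is a small positive multiple of $\max\{0,(\delta+\sigma_f)/2-\sigma\}$. By compactness, for every $\vartheta>0$ there is $K_\vartheta$ such that

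$$\Lambda\le-H(\sigma)+\vartheta+K_\vartheta f^2$$

on a neighborhood of $\mathcal S$.

The bounded function $F(z,\sigma)=\int_0^zf(z',\sigma)\,dz'$ satisfies $\dot F\ge f^2-K\eta^2$, so $\int_0^{T'}f^2dt\le K\eta^2/\varepsilon$. Also $\int_0^{T'}H\,dt\ge c/\varepsilon$, because $\sigma$ crosses $[\delta,(\delta+\sigma_f)/2]$ at speed at most $K\varepsilon$. Thus

$$\varepsilon\int_0^{T'}\Lambda\,dt\le-c+K\vartheta+KK_\vartheta\eta^2 .$$

We take first $\vartheta$ and then $\eta$ small. Since $T-T'\le K$, this gives (3). ∎

**Theorem III.3 (Fast Plants Cause No Reversal).** *Assume (H1) and (H2′). There are $\bar g,\varepsilon_0>0$ such that, for $|g|\le\bar g$ and $0<\varepsilon\le\varepsilon_0$, every solution that starts in $\Omega_0\setminus W^s$ spikes infinitely often, and $z$ never changes sign after the first spike begins.*

*Proof:* By Prop. III.1 and symmetry, we may start on $\Sigma^+$ with $X\in\mathcal C_\eta$. On the boundary of the cone $z\le\eta R$, so there $\phi\ge\delta-\sigma-K\eta^2\ge-\gamma+c$ whenever $\sigma\le\sigma_f+\omega$. By Lemma II.2(b) and Prop. III.2, the solution stays in the cone up to time $T$, and afterwards for as long as $\sigma$ decreases.

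Take $r$ with $\kappa r^4\le\delta/2$, and take $\sigma^\sharp\in[3\delta/4,\delta)$. For $t>T$, while $z\le r$ and $\sigma\ge\sigma^\sharp$, we have $\delta/4\le-\dot\sigma/\varepsilon\le\kappa/d^4$ and

$$\varepsilon\log\frac{z(t)}r\le\int_{\sigma(t)}^{\sigma(T)}(\delta-\sigma+Kr^2+K\eta)\frac{\varepsilon}{|\dot\sigma|}\,d\sigma,$$

with $K$ independent of $r$ and $\sigma^\sharp$. The integrand is negative for $\sigma>\delta+Kr^2+K\eta$, and its integral over that whole range is at most a fixed negative number. The remaining range contributes as little as we like when $r$, $\delta-\sigma^\sharp$ and $\eta$ are small. So $z$ stays below $r$ until $\sigma=\sigma^\sharp$. Prop. III.1(a) then returns the solution to $\Sigma^+$ inside the cone, and the argument repeats. ∎

## IV. The Sign of the Next Spike

From now on we assume (H1) and (H2). After a spike the opinion decays faster than the slowest plant mode, so this mode carries the memory of the decision. As $\sigma$ decreases, the two rates meet and the memory is passed back to $z$. The main result of this section, Thm. IV.5, gives the sign with which it is passed back.

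We use coordinates $x=(y,w)$ in which

$$\dot y=-\gamma y+z,\qquad\dot w=A_1w+B_1z,\qquad Cx=y+C_1w .$$

For a first-order plant, $w$ is absent. The function $\mathcal G(p)=(\delta-p)/P(p)$ is analytic near $-\gamma$, with $\mathcal G(-\gamma)=0$ and $\mathcal G'(-\gamma)=\delta+\gamma$. Fix $h\in(0,\gamma/2)$ so small that $6h<\sigma_f-\delta-\gamma$, that $\mathcal G$ is analytic with $\mathcal G'>0$ on $[-\gamma-h,-\gamma+h]$, and that the eigenvalues of $A_1$ have real part less than $-\gamma-4h$. After a linear change of $w$ we have $w^\top A_1w\le-(\gamma+4h)|w|^2$ and $|B_1|\le h$.

Put $p_j=-\gamma+j\varepsilon$. The *critical gains* are

$$g_j=\mathcal G(p_j),\qquad j=0,1,\dots,\lfloor h/\varepsilon\rfloor, \tag{5}$$

and $n(g)$ denotes the number of critical gains smaller than $g$.

The characteristic function of the loop at the origin is $\chi(p)=p-\delta+gP(p)$. Feedback therefore moves the pole $-\gamma$ to the nearby point $\lambda$ with $\mathcal G(\lambda)=g$. Define

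$$\nu=\frac{\lambda+\gamma}{\varepsilon},\qquad D=\min\big\{1,\ \operatorname{dist}(\nu,\{0,1,2,\dots\})\big\}.$$

Then $g$ has the sign of $\nu$, we have $c\varepsilon|\nu|\le|g|\le K\varepsilon|\nu|$, and $n(g)$ is the number of integers $j\ge0$ with $j<\nu$.

### A. Alignment with the slowest mode

Let $e_z$ and $e_y$ be the unit vectors along $z$ and $y$. We consider equations of the form

$$\dot X=L(\sigma)X+u\,e_z,\qquad L(\sigma)=\begin{pmatrix}\delta-\sigma&-gC\\B&A\end{pmatrix}. \tag{6}$$

System (1) has this form with $|u|\le K|X|^3$. Where $y>0$, put $V=(\zeta,v)=(z,w)/y$. Then

$$\dot y=(-\gamma+\zeta)y,\qquad\dot V=G(V,\sigma)+(u/y,0), \tag{7}$$

where

$$G(V,\sigma)=\big((\delta+\gamma-\sigma-\zeta)\zeta-g-gC_1v,\ \ (A_1+\gamma-\zeta)v+B_1\zeta\big).$$

Set $\sigma_1=\delta+\gamma+4h$ and $\sigma_0=\sigma_1+h$. For $V=0$, $g=0$ and any $\sigma\ge\sigma_1$, the symmetric part of $\partial G/\partial V$ is at most $-3h$. The other terms of this Jacobian are $O(|V|+|g|)$ and do not depend on $\sigma$. So there is a constant $r_0\in(0,\min\{h,1\})$, with $|C_1|r_0\le1$, such that

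$$\langle V-\tilde V,\ G(V,\sigma)-G(\tilde V,\sigma)\rangle\le-h|V-\tilde V|^2 \tag{8}$$

whenever $|V|,|\tilde V|\le r_0$ and $\sigma\ge\sigma_1$. Also $|G(0,\sigma)|=|g|$.

We compare the quiet phase with free recovery, described by

$$\bar\sigma(t)=\sigma_0e^{-\varepsilon t},\qquad\ell(t)=\delta-\bar\sigma(t),\qquad E(t)=\exp\int_0^t\max\{\ell,-\gamma\}\,dt'.$$

Define $0<t_1<t_*<t_2$ by $\bar\sigma(t_1)=\sigma_1$, $\ell(t_*)=0$ and $E(t_2)=E(t_1)$. Each of these times is a constant divided by $\varepsilon$. We have $E(t)=e^{-\gamma t}$ for $t\le t_1$, and $E\le E(t_1)$ on $[t_1,t_2]$. The minimum of $E$ is

$$E_*:=E(t_*)=e^{-c/\varepsilon}E(t_1). \tag{9}$$

Fix $r\in(0,z_f/4)$ so that, for $|z|\le r$, we have $\phi\le-\gamma-4h$ when $\sigma\ge\sigma_0$ and $f_z\le-\gamma$ when $\sigma\ge\sigma_1$. We use Prop. III.2 with this $r$.

**Lemma IV.1.** *A solution that starts on $\Sigma^+$ reaches $\sigma=\sigma_0$ at most $K/\varepsilon$ after the time $T$. Shift time so that this first happens at $t=0$, keeping the name $T$ for the same instant. Then $|z|<z_f/2$ on $[T,t_1]$. On $[0,t_1]$ we have $y>0$, $|V|\le r_0$ and $|X|\le e^{-c/\varepsilon}$. Moreover,*

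$$\int_T^{t_1}|z|\,dt\le K,\qquad\exp\int_T^{t_1}\Lambda\,dt\lesssim y(t_1). \tag{10}$$

*Proof:* Since $z\ge r$ for a time $c/\varepsilon$ before $T$, we have $y(T)\ge r/(2\gamma)$. Consider first the system with $g=\varepsilon=0$, started in the compact set where $z=r$, $y\ge r/(2\gamma)$ and $\sigma\ge\sigma_0$. After a time $\tau$ it satisfies

$$0<z\le re^{-(\gamma+4h)\tau},\qquad|w|\le K(1+\tau)e^{-(\gamma+4h)\tau},\qquad c\le e^{\gamma\tau}y\le K .$$

Let $r_1\le r$ be a small constant. By continuous dependence on parameters, at a fixed time after $T$ the true solution has $c\le y\le r_1$, $|V|<r_0$ and $\sigma\ge\sigma_0+h$. Up to that time $|z|\le2r$.

From then on, while $|V|\le r_0$ and $\sigma\ge\sigma_1$, (7) and (8) give

$$\dot y\le-\gamma y/2,\qquad|V|'\le-h|V|+\eta^2+Ky^2 .$$

For small $r_1$ the ball $|V|\le r_0$ cannot be left. So $X$ decays exponentially and $\int|z|\,dt\le K$. By (2), $\sigma$ then reaches $\sigma_0$ after a time between $c/\varepsilon$ and $K/\varepsilon$, which gives the bound on $|X|$. Since $\sigma\ge\bar\sigma$ for $t\ge0$, these estimates last until $t_1$.

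During this phase $\Lambda=-\gamma$, and the inequality for $|V|$ gives $\int|\zeta|\,dt\le K\eta^2/\varepsilon$. Integrating the equation for $y$ in (7) completes the proof of (10). ∎

### B. Replacing the previous spike by an input

We now subtract an explicit finite sum from the solution. What remains is, up to a small error, the response to an almost constant input of known sign. For a first-order plant, the cases in which the sum terminates correspond to the bound states of the Morse oscillator [11]. That a linear system of any size stays tractable when only one diagonal entry varies is familiar from the Demkov–Osherov model [12].

Let $N=\lfloor\gamma/\varepsilon\rfloor$. Then $-\varepsilon<p_N\le0$, so $c\le e^{p_Nt}\le1$ on $[0,t_2]$. Define

$$\alpha_1=-g,\qquad\alpha_{j+1}=-\chi(p_j)\,\alpha_j,\qquad\rho=\alpha_{N+1}\sigma_0^{-N},$$

$$Z(t)=e^{-\gamma t}\left[e_y+\sum_{j=1}^N\frac{\alpha_j}{\bar\sigma(t)^j}\begin{pmatrix}1\\(p_jI-A)^{-1}B\end{pmatrix}\right].$$

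**Lemma IV.2.** *For all real $t$,*

$$\dot Z=L(\bar\sigma)Z-\rho\,e^{p_Nt}e_z. \tag{11}$$

*On $[0,t_2]$ we have $|Z(t)|\lesssim E(\min\{t,t_*\})$. Moreover $DE_*\lesssim|\rho|\lesssim E_*$, and $\rho$ has sign $(-1)^{n(g)}$ if $D>0$.*

*Proof:* The $j$th term of $Z$ is proportional to $e^{p_jt}$ and satisfies the plant equation exactly. For $j\ge1$, its contribution to $\dot z-(\delta-\bar\sigma)z+gCx$ is

$$(\chi(p_j)+\bar\sigma)\,\alpha_j\bar\sigma^{-j}e^{-\gamma t}=\big(\alpha_j\bar\sigma^{1-j}-\alpha_{j+1}\bar\sigma^{-j}\big)e^{-\gamma t}.$$

The term $e^{-\gamma t}e_y$ contributes $-\alpha_1e^{-\gamma t}$. The sum telescopes, which proves (11).

The function $(p+\gamma)\chi(p)=(p+\gamma)(p-\delta)+g(p+\gamma)P(p)$ is analytic on $[-\gamma-h,0]$ and vanishes at $\lambda$. Subtracting its value at $\lambda$ shows that it equals $-(p-\lambda)q(p)$, where $q(p)=\delta-p+O(\eta^2)>0$. Hence $-\chi(p_i)=(1-\nu/i)q(p_i)$, and

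$$\alpha_{j+1}=-g\prod_{i=1}^j\Big(1-\frac\nu i\Big)\prod_{i=1}^jq(p_i). \tag{12}$$

So $\rho$ has the sign of $\prod_{i=0}^N(i-\nu)$. This sign is $(-1)^{n(g)}$, because $|\nu|\le K\eta^2/\varepsilon<N$.

We estimate the first product in (12). Take an integer $m\ge|\nu|+1$ of the form $\lceil K\eta^2/\varepsilon\rceil$. For $j\le N$,

$$\prod_{i=1}^j\Big|1-\frac\nu i\Big|\le\binom{N+m}m\le\Big(\frac{e(N+m)}m\Big)^m\lesssim1 .$$

If $\nu>0$, let $i_0$ be an integer nearest to $\nu$. Then $|i-\nu|\ge|i-i_0|-\frac12$ for $i\ne i_0$. Using $\prod_{l=1}^M(l-\frac12)\ge M!/(2M+1)$, we obtain

$$|\nu|\prod_{i=1}^N\Big|1-\frac\nu i\Big|=\frac1{N!}\prod_{i=0}^N|i-\nu|\ge\frac{D}{(2N+1)^2\binom N{i_0}}\gtrsim D. \tag{13}$$

If $\nu\le0$, the left side of (13) is at least $|\nu|\ge D$.

The second product in (12) equals $e^{O(\eta^2/\varepsilon)}\prod_{i\le j}(\delta-p_i)$. Put

$$\beta_j(t)=e^{-\gamma t}\,\bar\sigma(t)^{-j}\prod_{i=1}^j(\delta-p_i),\qquad\beta=\max_{0\le j\le N}\beta_j .$$

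Since $\beta_j/\beta_{j-1}=(\delta-p_j)/(\delta-\ell)$, the maximum is attained at the largest $j\le N$ with $p_j\le\ell(t)$, or at $j=0$ if there is none. The logarithmic derivative of $\beta_j$ is $p_j$. So that of $\beta$ is within $\varepsilon$ of $\max\{\ell,-\gamma\}$ before $t_*$, and within $\varepsilon$ of zero afterwards. As $\beta(0)=1$,

$$c\le\beta(t)/E(\min\{t,t_*\})\le K\qquad\text{on }[0,t_2].$$

Since $|(p_jI-A)^{-1}B|\le K/\varepsilon$, each term of $Z$ has norm $\lesssim\beta$. This gives the bound on $Z$. Finally,

$$|\rho|e^{p_Nt_*}=e^{O(\eta^2/\varepsilon)}\,\beta_N(t_*)\,|g|\prod_{i=1}^N\Big|1-\frac\nu i\Big|,$$

and $\beta_N(t_*)=\beta(t_*)$. Together with (13) and $|g|\ge c\varepsilon|\nu|$, this gives both bounds on $\rho$. ∎

The terms of $Z$ can have different signs, so we must check that $Z$ points the same way as the true solution. Subscripts indicate which solution a component belongs to.

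**Lemma IV.3.** *For all $t\le t_1$ we have $y_Z>0$, $|V_Z|\le r_0$ and $|\rho|e^{p_Nt}/y_Z\le e^{-c/\varepsilon}$.*

*Proof:* Put $c_1=3h/\sigma_1<1$. Then $\bar\sigma-\delta-\gamma-r_0\ge c_1\bar\sigma$ for $t\le t_1$. As $t\to-\infty$ we have $e^{\gamma t}Z\to e_y$ and $\bar\sigma\zeta_Z\to-g$. So for very negative $t$,

$$y_Z>0,\qquad|V_Z|<r_0,\qquad|\zeta_Z|<\frac{4\eta^2}{c_1\bar\sigma}. \tag{14}$$

Suppose (14) holds before some time $t\le t_1$. By (7),

$$y_Z(t)=e^{-\gamma t}\exp\int_{-\infty}^t\zeta_Z\,dt'\ \ge\ e^{-\gamma t}e^{-K\eta^2/\varepsilon}.$$

Lemma IV.2 and $0\le p_N+\gamma\le\gamma$ then give $|\rho|e^{p_Nt}/y_Z\lesssim E_*e^{\gamma t_1}$. By (9), this ratio is at most $e^{-c/\varepsilon}\le\eta^2$. Hence at time $t$,

$$|V_Z|'\le-h|V_Z|+2\eta^2,\qquad|\zeta_Z|'\le-c_1\bar\sigma|\zeta_Z|+3\eta^2 .$$

If either upper bound in (14) were attained at $t$, the corresponding norm would be strictly decreasing there. Both bounds are nondecreasing in time, so this is impossible. Thus (14) holds up to $t_1$. ∎

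Let $W$ solve $\dot W=L(\bar\sigma)W+e^{p_Nt}e_z$ with $W(t_1)=0$. By (11), $Z+\rho W$ solves the homogeneous equation.

**Lemma IV.4.** *We have $W(t_2)\in\mathcal C_{2\eta}$ and $z_W(t_2)\gtrsim E(t_2)/E_*$.*

*Proof:* Define $t'\in(t_1,t_*)$ by $\ell(t')=-\gamma/2$. On $[t_1,t']$, Lemma II.2(a) gives $|z_W|\le K$, and the plant equation then gives $|x_W|\le K$. So $\dot z_W\ge\ell z_W+c-K\eta^2$ on this interval. Since $\ell$ is bounded, $z_W(t')\ge c$, and therefore $W(t')\in\mathcal C_{2\eta}$.

By Lemma II.2(b), $W$ stays in this cone after $t'$, with $\dot z_W\ge(\ell-K\eta)z_W+c$. Thus $z_W(t_*)\ge c$. Integrating from $t_*$ to $t_2$ gives the claim. ∎

**Theorem IV.5 (Sign of the Next Spike).** *Assume (H1) and (H2), and follow a solution that starts on $\Sigma^+$.*

*(a) After its first spike, it either converges to the origin without spiking again, or begins its next spike on $\Sigma^+\cup\Sigma^-$.*

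*(b) There is a constant $c_2>0$ such that, if $D\ge e^{-c_2/\varepsilon}$, the next spike exists and has sign $(-1)^{n(g)}$. In this case $(-1)^{n(g)}X(t_2)\in\mathcal C_\eta$ and $|z(t_2)|\gtrsim D\,y(t_1)$.*

*Proof:* For $t\ge0$ we have $0\le\sigma-\bar\sigma\le\kappa\sup_{[0,t]}z^4$. Hence

$$\dot X=L(\bar\sigma)X+u\,e_z,\qquad|u(t)|\le K|X(t)|\sup_{[0,t]}|X|^2. \tag{15}$$

By Lemma IV.1, there is $c_3>0$ with $|X|\le e^{-2c_3/\varepsilon}$ on $[0,t_1]$. As long as $|X|\le e^{-c_3/\varepsilon}$ we have $|u|\le\eta\|X\|$. For such $t\in[t_1,t_2]$, Lemma II.2(a) gives

$$|X(t)|\lesssim y(t_1)\frac{E(t)}{E(t_1)}\le e^{-2c_3/\varepsilon}. \tag{16}$$

So the bound $e^{-c_3/\varepsilon}$ is never reached, and (16) holds on all of $[t_1,t_2]$. In particular $\sigma(t_2)$ is exponentially close to the constant $\bar\sigma(t_2)<\delta$. Prop. III.1 with $\sigma^\sharp=(\delta+\bar\sigma(t_2))/2$ now proves (a).

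On $[0,t_1]$, both $V$ and $V_Z$ lie in the ball of radius $r_0$. By (15) and Lemma IV.3, both solve $\dot V=G(V,\bar\sigma)$ up to an error $e^{-c/\varepsilon}$. So (8) gives $|V(t_1)-V_Z(t_1)|\le e^{-c/\varepsilon}$. Put

$$Y=y(t_1)/y_Z(t_1)>0,\qquad\Delta=X/Y-Z-\rho W .$$

Then $\dot\Delta=L(\bar\sigma)\Delta+(u/Y)e_z$. Since $y_Z(t_1)\lesssim E(t_1)$ by Lemma IV.2, the estimate on $V-V_Z$ and (15)–(16) give

$$|\Delta(t_1)|\lesssim e^{-c/\varepsilon}E(t_1),\qquad|u(t)|/Y\lesssim e^{-c/\varepsilon}E(t)\quad\text{on }[t_1,t_2].$$

Lemma II.2(a) yields $|\Delta(t_2)|\lesssim e^{-c/\varepsilon}E(t_2)$. The same bound holds for $Z(t_2)$, by Lemma IV.2 and (9). On the other hand, Lemmas IV.2 and IV.4 give $|\rho|z_W(t_2)\gtrsim D\,E(t_2)$. So there is a constant $c_2>0$ such that, when $D>0$,

$$\Big|\frac{X(t_2)}{Y\rho}-W(t_2)\Big|\le\frac{e^{-2c_2/\varepsilon}}D\,z_W(t_2).$$

If $D\ge e^{-c_2/\varepsilon}$, this inequality and $W(t_2)\in\mathcal C_{2\eta}$ give $X(t_2)/(Y\rho)\in\mathcal C_\eta$. They also give $|z(t_2)|\ge Y|\rho|z_W(t_2)/2\gtrsim D\,y(t_1)$. By Prop. III.1(a), the next spike has the sign of $\rho$, which is $(-1)^{n(g)}$. ∎

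## V. Tunability of Repetition and Reversal

Thm. IV.5 determines the whole sequence of decisions. We now show that the map from one spike to the next is a contraction, which also determines the attractors. Here we use the classical idea of proving orbital stability by contracting areas; see Muldowney [13].

**Theorem V.1 (Parity Law).** *Assume (H1) and (H2). There are $\bar g,c_0,\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_0$, $|g|\le\bar g$ and*

$$\min_j|g-g_j|\ge e^{-c_0/\varepsilon}. \tag{17}$$

*(a) If $n(g)$ is even, there are two exponentially stable limit cycles $\Gamma$ and $\mathcal I\Gamma$, with one positive and one negative spike per period, respectively. Every solution that starts in $\Omega_0\setminus W^s$ converges to one of them, and all its spikes have the same sign.*

*(b) If $n(g)$ is odd, there is an exponentially stable limit cycle $\Gamma=\mathcal I\Gamma$ with two spikes per period. Every solution that starts in $\Omega_0\setminus W^s$ converges to it, and its spikes alternate in sign.*

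*Proof:* Take $c_0\le c_2$. Since $|g-g_j|\le K\varepsilon|\nu-j|$, condition (17) gives $D\ge e^{-c_0/\varepsilon}$. By Prop. III.1, every solution from $\Omega_0\setminus W^s$ begins its first spike on $\Sigma^+\cup\Sigma^-$. Thm. IV.5 and symmetry then give the statements about signs.

Let $\mathcal R$ send a point of $\Sigma^+$ to the beginning of the next spike. This map is smooth, because the crossing of $z=r$ and the following first crossing of $|z|=z_f$ are transversal. Let $\Psi$ be the linearized flow along this trip, and let $\mathcal F_0$ and $\mathcal F_1$ be the vector field at its two ends. For a vector $\xi$ tangent to $\Sigma^+$,

$$\mathcal R'\xi\wedge\mathcal F_1=\Psi\xi\wedge\Psi\mathcal F_0 .$$

The vector $\mathcal R'\xi$ has no $z$-component, while that of $\mathcal F_1$ has modulus at least $c$. So $|\mathcal R'|$ is at most $K$ times the largest factor by which $\Psi$ multiplies two-dimensional areas.

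In the coordinates $(z,\eta x,\sigma/\sqrt\varepsilon)$, the Jacobian of (1) is $\operatorname{diag}(f_z,A,0)+O(\eta)$. By Liouville's formula, the growth rate of an area is at most the sum of the two largest eigenvalues of the symmetric part of this matrix. That sum is at most $\Lambda+K\eta$. The trip takes time at most $K/\varepsilon$, because (10) and Thm. IV.5(b) give $|z(t_2)|\ge e^{-K/\varepsilon}$, and $|z|$ grows exponentially after $t_2$. Therefore

$$|\mathcal R'|\lesssim\exp\int\Lambda\,dt .$$

We bound this exponential on the four parts of the trip.

1. Up to time $T$, the factor is at most $e^{-c_4/\varepsilon}$, where $c_4$ is the constant in (3).
2. On $[T,t_1]$, the factor is $\lesssim y(t_1)$, by (10).
3. On $[t_1,t_2]$, we have $\Lambda=\max\{\ell,-\gamma\}+O(e^{-c/\varepsilon})$ by (16). The factor is at most $2E(t_2)/E(t_1)=2$.
4. After $t_2$, Prop. III.1(a) gives $\Lambda\le\phi+Kz^2\le\dot z/z+K\eta+Kz^2$ and $\int z^2dt\le K$. The factor is $\lesssim1/|z(t_2)|\lesssim1/(D\,y(t_1))$.

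Thus $|\mathcal R'|\lesssim e^{-c_4/\varepsilon}/D$. We take $c_0=\min\{c_2,c_4/2\}$, then fix $\eta$ small and set $\bar g=\eta^2$, and finally take $\varepsilon_0$ small. This gives $|\mathcal R'|\le1/2$.

The set $\Sigma^+$ is compact and convex, so $\mathcal I^{n(g)}\circ\mathcal R:\Sigma^+\to\Sigma^+$ is a contraction. Its fixed point lies on the cycle $\Gamma$, and all its orbits converge to that point. Symmetry gives the corresponding statement on $\Sigma^-$. ∎

*Remark V.2:* For the plant $P(p)=1/(p+\gamma)$, the critical gains are

$$g_j=j\varepsilon(\delta+\gamma-j\varepsilon).$$

Within the range of Thm. V.1, the controller repeats its decision for $g<0$, reverses it on $(g_0,g_1)$, repeats it on $(g_1,g_2)$, reverses it on $(g_2,g_3)$, and so on. The case $g<0$ agrees with the self-reinforcement argument of [3].

*Remark V.3:* Neighboring bands produce very different control actions. In case (b), the mean of $z$ over $\Gamma$ is zero by symmetry. In case (a) it is at least $c$. Indeed, the spike contributes at least $c/\varepsilon$ to $\int z\,dt$, the negative part of $z$ contributes a bounded amount by (10) and (16), and the period is at most $K/\varepsilon$.

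The same switching occurs at a fixed gain $g\in(0,\bar g]$ as $\varepsilon$ decreases. For a large integer $m$ and $\varepsilon=(\lambda+\gamma)/(m-\frac12)$, condition (17) holds and $n(g)=m$. The pattern of decisions therefore has no limit as $\varepsilon\to0$.

Our last result shows that each window excluded by (17) contains a gain at which the controller can spike once and fall back into deadlock.

**Theorem V.4 (Return to Deadlock).** *Assume (H1) and (H2), and let $\bar g$ and $c_0$ be as in Thm. V.1. For all sufficiently small $\varepsilon$ and every $j$ with $g_j\le\bar g/2$, there is a gain within $e^{-c_0/\varepsilon}$ of $g_j$ at which both branches of the unstable manifold of the origin are homoclinic, with exactly one spike each.*

*Proof:* Let $\lambda_u$ be the unstable eigenvalue. Its eigenvector has $X=(1,(\lambda_uI-A)^{-1}B)$, which lies in the interior of $\mathcal C_\eta$. By Prop. III.1, the positive branch of the unstable manifold begins its first spike at a point of $\Sigma^+$. This point depends continuously on $g$.

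Let $J=[g_j-e^{-c_0/\varepsilon},g_j+e^{-c_0/\varepsilon}]$, and let $J^\pm$ be the set of gains in $J$ for which this branch has a second spike of sign $\pm$. These sets are disjoint. They are relatively open, because by Thm. IV.5(a) a second spike begins with a transversal crossing.

Both endpoints of $J$ satisfy (17), and their values of $n(g)$ differ by one. So each of $J^+$ and $J^-$ contains an endpoint. Since $J$ is connected, some gain lies in neither set. At that gain, Thm. IV.5(a) shows that the branch converges to the origin after one spike. The negative branch follows by symmetry. ∎

## VI. Discussion

For small loop gain and slow recovery, whether S-NOD changes its mind can be read from the root locus of the linearized loop. A plant whose modes all decay faster than $\sigma_f-\delta$ never causes a reversal. For a slower plant with a simple real dominant pole, one measures the rightward shift of that pole in units of $\varepsilon$ and rounds up. Away from integer shifts, an odd result gives reversal at every spike and an even result gives repetition. A gain change of order $\varepsilon$ can therefore switch the mean control action between zero and order one.

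The results are asymptotic, and we have not computed $\bar g$ or $\varepsilon_0$. They also concern the noise-free loop. Between spikes $X$ becomes exponentially small in $1/\varepsilon$, so we expect noise or an external input to override the parity law unless it is comparably small. The dynamics inside the excluded windows remain open, apart from Thm. V.4. So do plants whose slowest poles are complex, repeated or at the origin.

## References

[1] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1415–1430, 2023.

[2] C. Cathcart, I. X. Belaustegui, A. Franci, and N. E. Leonard, "Spiking nonlinear opinion dynamics (S-NOD) for agile decision-making," arXiv:2409.12317, 2024.

[3] I. X. Belaustegui, A. Franci, and N. E. Leonard, "Tunable thresholds and frequency encoding in a spiking NOD controller," arXiv:2504.01878, 2025.

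[4] G. Amorim, M. Santos, S. Park, A. Franci, and N. E. Leonard, "Threshold decision-making dynamics adaptive to physical constraints and changing environment," in *Proc. Eur. Control Conf.*, 2024, pp. 1908–1913.

[5] C. Fernandez Lorden, E. Petri, W. P. M. H. Heemels, and A. Franci, "Proportional neuro-impulsive control of SISO LTI systems," arXiv:2611.13043, 2026.

[6] K. U. Kristiansen and M. G. Pedersen, "Mixed-mode oscillations in coupled FitzHugh–Nagumo oscillators: Blow-up analysis of cusped singularities," *SIAM J. Appl. Dyn. Syst.*, vol. 22, 2023.

[7] T. Vo and Y. Wang, "A symmetric mechanism for symmetry-breaking in oscillator networks with strong nonlinear coupling," arXiv:2606.17780, 2026.

[8] P. Kaklamanos, C. Kuehn, N. Popović, and M. Sensi, "Entry-exit functions in fast-slow systems with intersecting eigenvalues," arXiv:2208.11559, 2022.

[9] R. C. Ackerberg and R. E. O'Malley, "Boundary layer problems exhibiting resonance," *Stud. Appl. Math.*, vol. 49, pp. 277–295, 1970.

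[10] A. C. Fowler and M. J. McGuinness, "A description of the Lorenz attractor at high Prandtl number," *Physica D*, vol. 5, pp. 149–182, 1982.

[11] P. M. Morse, "Diatomic molecules according to the wave mechanics. II. Vibrational levels," *Phys. Rev.*, vol. 34, pp. 57–64, 1929.

[12] Yu. N. Demkov and V. I. Osherov, "Stationary and nonstationary problems in quantum mechanics that can be solved by means of contour integration," *Sov. Phys. JETP*, vol. 26, p. 916, 1968.

[13] J. S. Muldowney, "Compound matrices and ordinary differential equations," *Rocky Mountain J. Math.*, vol. 20, pp. 857–872, 1990.
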